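# A SHORT PROOF OF THE ORACLE INEQUALITY FOR DATA DRIVEN DECONVOLUTION WITH UNKNOWN NOISE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ is to be recovered from $n$ copies of $Y=X+\varepsilon$, where $X$ has density $f$ and the law of $\varepsilon$ is known only through a separate sample of size $M$. Comte and Lacour (2011) proved an oracle inequality for a fully data driven spectral cutoff estimator. We give a short, self-contained proof for the same estimator. Talagrand's inequality is replaced by a telescoping sum, and the estimation of the noise is handled by a single event. Ordinary smooth and supersmooth errors are treated together. The proof also gives a little more: the penalty constant may be any number greater than $1$, and $M\ge n\log^2 n$ suffices in place of $M\ge n^{1+\epsilon}$.

**Keywords.** Adaptive estimation. Deconvolution. Martingales. Model selection. Oracle inequality.

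## 1. Introduction

We work with observations
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$
where the $X_j$ have density $f\in\mathbb L^2(\mathbb R)$ and the $\varepsilon_j$ have density $f_\varepsilon$. Both densities are unknown, but a second sample $\varepsilon_{-1},\dots,\varepsilon_{-M}$ from $f_\varepsilon$ is observed. All the $X$'s and $\varepsilon$'s are independent. The usual estimator of $f$ divides one empirical characteristic function by the other and discards the high frequencies. The difficulty is to choose the cutoff from the data.

For non-random tuning parameters, this problem was studied by Diggle and Hall (1993), Neumann (1997) and Johannes (2009). For known $f_\varepsilon$, Comte et al. (2006) chose the cutoff by penalization. Comte and Lacour (2011) let the noise sample determine both the penalty and the collection of cutoffs. Their main result, Theorem 2, is an oracle inequality for this procedure. To prove it, they first treat a deterministic penalty by splitting an empirical process into five terms. Two of these require the inequality of Talagrand (1996), with computations from Comte et al. (2006), and two others require a higher-moment version of a lemma of Neumann (1997). Three further deviation bounds then give the passage to the random penalty and collection.

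Related oracle inequalities, for other procedures, are due to Johannes and Schwarz (2013) on the circle, Kappus and Mabon (2014) on the line, and Brenner Miguel et al. (2023) for multiplicative errors. These works allow small noise samples, which we do not consider, and they also rest on Talagrand's inequality. Duval and Kappus (2019) use a simple rule without penalization, which is optimal up to a logarithmic factor. We know of no other proof of the theorem of Comte and Lacour itself.

Our proof has three steps.

1. When $f_\varepsilon$ is known, the norm of the stochastic error is bounded pathwise by a constant plus a real martingale. One exponential moment then produces the shape of the penalty.
2. Outside a set of frequencies of negligible Lebesgue measure, the empirical characteristic function of the noise is within a constant factor of the true one. This one fact controls the estimators, the penalty and the collection.
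3. The triangle inequality turns these bounds into the oracle inequality.

The only deviation bound quoted without proof is Hoeffding's inequality for real variables.

Several ingredients are borrowed. The pathwise bound in the first step comes from online learning: it corresponds to the strategy of Abernethy et al. (2008) for the linear game on a ball. Deducing martingale inequalities from such bounds is the method of Rakhlin and Sridharan (2015). Lemma 2 below is therefore not claimed as new; see Janz (2026) for finer inequalities of this kind. In the second step we charge the high-frequency part of the error on $f_\varepsilon$ to the bias, an idea present in the risk bounds of Neumann (1997) and Johannes and Schwarz (2013). The third step is a form of the usual comparison of nested models, in the spirit of Lepski's method.

Section 2 recalls the estimator. Section 3 states the bounds of the first two steps, and Section 4 states and discusses the theorem. The proofs are in Section 5.

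## 2. Estimation procedure

### 2.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$, and $t^*(u)=\int e^{-iux}t(x)\,dx$. Thus $\|t\|^2=(2\pi)^{-1}\int|t^*|^2$. The density $f_Y$ of $Y_1$ satisfies $f_Y^*=f^*f_\varepsilon^*$. Our assumption is (A2) of Comte and Lacour (2011).

**(A)** For some $s\ge0$, $b>0$, $\gamma\in\mathbb R$ (with $\gamma>0$ if $s=0$) and $\kappa_0,\kappa_1>0$,
$$\kappa_0\le |f_\varepsilon^*(u)|\,(1+u^2)^{\gamma/2}e^{b|u|^s}\le\kappa_1\qquad\text{for all }u\in\mathbb R.$$

For real $m>0$, put
$$\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}|f_\varepsilon^*|^{-2},\qquad L(m)=\frac{\log\Delta(m)}{\log(m+1)},\qquad \mathrm{pen}(m)=L(m)^2\,\frac{\Delta(m)}n .$$
The function $\Delta$ is continuous and increasing, and $\Delta(m)\ge m$.

### 2.2. Definition of the adaptive estimator

Let
$$\hat f_Y^*(u)=\frac1n\sum_{j=1}^ne^{-iuY_j},\qquad \hat f_\varepsilon^*(u)=\frac1M\sum_{j=1}^Me^{-iu\varepsilon_{-j}},\qquad \frac1{\tilde f_\varepsilon^*}=\frac{\mathbf 1\{|\hat f_\varepsilon^*|\ge M^{-1/2}\}}{\hat f_\varepsilon^*}.$$
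Define $f_m$, $\check f_m$ and $\hat f_m$ by their Fourier transforms, which vanish outside $[-\pi m,\pi m]$ and are given on this interval by
$$f_m^*=f^*,\qquad \check f_m^*=\hat f_Y^*/f_\varepsilon^*,\qquad \hat f_m^*=\hat f_Y^*/\tilde f_\varepsilon^* .$$
The function $\check f_m$ is the estimator for known noise, and serves only in the analysis. For a constant $K_1$, set
$$\hat\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}|\tilde f_\varepsilon^*|^{-2},\qquad \widetilde{\mathrm{pen}}(m)=K_1\left(\frac{\log\hat\Delta(m)}{\log(m+1)}\right)^2\frac{\hat\Delta(m)}n .$$
Let $\hat m_n$ be the largest $m\in\{1,\dots,n\}$ with $\hat\Delta(m)\le n/2$. The final estimator is
$$\tilde f=\hat f_{\hat m},\qquad \hat m\in\operatorname*{arg\,min}_{m\in\{1,\dots,\hat m_n\}}\big\{-\|\hat f_m\|^2+\widetilde{\mathrm{pen}}(m)\big\}, \tag{2}$$
with $\tilde f=0$ if $\hat\Delta(1)>n/2$.

Comte and Lacour add the constraint $\hat\Delta(m)\ge n/4$ in the definition of $\hat m_n$. Since $\hat\Delta$ is nondecreasing, their index equals ours whenever it exists.

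## 3. Bounds on the $\mathbb L^2$ error

In this section we fix $\eta\in(0,1/2]$ and write $\rho=1+\eta$. Note that
$$[1-\eta/2,\,1+\eta/2]\subset[1/\rho,\,\rho]. \tag{3}$$
In Propositions 1 and 2, "$n$ large" refers to a threshold depending only on $\eta$ and $f_\varepsilon$.

### 3.1. Two lemmas

Apart from ensuring that $f_\varepsilon^*$ does not vanish, Assumption (A) is used only through the first lemma.

**Lemma 1.** *Let $G(m)=\sup_{|u|\le\pi m}|f_\varepsilon^*(u)|^{-2}$. Under* (A)*, there is a constant $c=c(f_\varepsilon)$ such that, for all real $m\ge1$,*
$$m\,G(m)\le c\,\Delta(m)\log\Delta(m).$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a real separable Hilbert space. Assume that $\|\xi_j\|\le H$ for a constant $H>0$, and that $\mathbb E\langle t,\xi_j\rangle^2\le v$ whenever $\|t\|\le1$. Then, for $0\le\lambda\le\sqrt n/H$,*
$$\mathbb E\exp\Big\{\lambda\Big(\frac{\|\xi_1+\dots+\xi_n\|}{\sqrt n}-H\Big)\Big\}\le e^{\lambda^2v}.$$

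### 3.2. Known noise distribution

**Proposition 1.** *Assume* (A)*. For $n$ large, there is a random variable $\zeta\ge0$ such that*
$$\sqrt n\,\|\check f_k-f_k\|\le\big(1+\eta L(k)\big)\sqrt{\Delta(k)}+\zeta,\qquad k=1,\dots,n, \tag{4}$$
*and $\mathbb E\zeta^2$ is bounded by a constant depending only on $\eta$, $f_\varepsilon$ and $\|f\|$.*

### 3.3. Effect of estimating the noise distribution

Let $\mu$ be the real number with $\Delta(\mu)=2n$, and put
$$\delta(u)=2\left|\frac{\hat f_\varepsilon^*(u)}{f_\varepsilon^*(u)}-1\right|,\qquad W_m=\Big(\frac1{2\pi}\int_{-\pi m}^{\pi m}\delta^2\Big)^{1/2}.$$
Since $\mathbb E|\hat f_\varepsilon^*(u)-f_\varepsilon^*(u)|^2\le1/M$, we have
$$\mathbb EW_m^2\le4\Delta(m)/M. \tag{5}$$

**Proposition 2.** *Assume* (A)*. For $n$ large and $M\ge n\log^2n$, there is an event $\Lambda$ with $\mathbb P(\Lambda^c)\le2/n^2$ on which, for all real $k\in[1,\mu]$ and $m\ge1$,*
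$$\rho^{-3}\Delta(k)\le\hat\Delta(k)\le\rho^3\Delta(k), \tag{6}$$
$$\|\hat f_k-f_k\|\le\rho\,\|\check f_k-f_k\|+\|f-f_m\|+W_m+2/\sqrt n. \tag{7}$$

## 4. Model selection

The selection rule enters through a deterministic lemma.

**Lemma 3.** *Let $m\in\{1,\dots,\hat m_n\}$, $0\le\theta<1$ and $R\ge0$. Suppose that*
$$\|\hat f_k-f_k\|\le\theta\sqrt{\widetilde{\mathrm{pen}}(k)}+R\qquad\text{for }k=m,\dots,\hat m_n .$$
*Then*
$$(1-\theta)\|\tilde f-f\|\le\|f-f_m\|+\sqrt{\widetilde{\mathrm{pen}}(m)}+R .$$

Together with the two propositions, it yields the main result.

**Theorem 1.** *Assume* (A) *and let $K_1>1$. There is $n_0=n_0(K_1,f,f_\varepsilon)$ such that, for all $n\ge n_0$ and $M\ge n\log^2n$, the estimator* (2) *satisfies*
$$\mathbb E\|\tilde f-f\|^2\le C_1\inf_{m\in\mathbb N^*}\big\{\|f-f_m\|^2+\mathrm{pen}(m)\big\}+\frac{C_2}n. \tag{8}$$
*Here $C_1$ depends only on $K_1$, and $C_2$ only on $K_1$, $f_\varepsilon$ and $\|f\|$.*

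We add three remarks.

(1) Taking $K_1=128$ gives Theorem 2 of Comte and Lacour (2011). Indeed, $C_1$ is then a numerical constant, and $n^{1+\epsilon}\ge n\log^2n$ for large $n$. Their infimum is over a subset of $\mathbb N^*$, and their numerical factor $K_0$ in $\mathrm{pen}$ affects only $C_1$.

(2) The threshold $n_0$ depends on $f$ only through the speed at which $\|f-f_m\|$ tends to $0$. Hence $n_0$ and $C_2$ can be chosen uniformly over the smoothness classes of that paper, and the adaptive rates deduced there follow in the same way.

(3) The proof accounts for the factor $L(m)$ in the penalty. We take an exponential moment of the normalized error with a parameter of order $\log(m+1)$. A deviation of size $L(m)$ then costs a negative power of $\Delta(m)$, which is what the sum over models requires.

## 5. Proofs

### 5.1. Proof of Lemma 1

As $f_\varepsilon$ is a density, $|f_\varepsilon^*(u)|<1$ for $u\ne0$, so $\Delta(1)>1$. It is therefore enough to consider large $m$. Here $\lesssim$ hides constants depending on $f_\varepsilon$.

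By (A), $|f_\varepsilon^*|^{-2}$ is within constant factors of $h(u)=(1+u^2)^\gamma e^{2b|u|^s}$. For large $u$, $h$ increases to infinity, so $G(m)\lesssim h(\pi m)$. On the interval $[\pi m-m^{1-s},\pi m]\subset[2m,\pi m]$,
$$|(\log h)'(u)|\le2|\gamma|/u+2bs\,u^{s-1}\lesssim m^{s-1}.$$
Thus $\log h$ varies by a bounded amount on this interval, and
$$m^{1-s}h(\pi m)\lesssim\Delta(m).$$
This gives $mG(m)\lesssim m^s\Delta(m)$. Taking logarithms in the same inequality gives $m^s\lesssim\log\Delta(m)$ for large $m$. □

### 5.2. Proof of Lemma 2

Let $S_0=0$, $S_j=\xi_1+\dots+\xi_j$, and
$$\Phi_j=\big(\|S_j\|^2+(n-j)H^2\big)^{1/2},\qquad t_j=S_{j-1}/\Phi_{j-1}.$$
For $1\le j\le n$, the vector $t_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, and $\|t_j\|\le1$. Since $\Phi_j^2\le\Phi_{j-1}^2+2\langle S_{j-1},\xi_j\rangle$,
$$\Phi_j\le\frac{\Phi_j^2+\Phi_{j-1}^2}{2\Phi_{j-1}}\le\Phi_{j-1}+\langle t_j,\xi_j\rangle .$$
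Summing over $j$ gives
$$\|S_n\|-H\sqrt n\le\sum_{j=1}^n\langle t_j,\xi_j\rangle .$$
Given $\xi_1,\dots,\xi_{j-1}$, the variable $Z_j=\lambda\langle t_j,\xi_j\rangle/\sqrt n$ is centered, lies in $[-1,1]$, and has variance at most $\lambda^2v/n$. As $e^z\le1+z+z^2$ on $[-1,1]$, the conditional mean of $e^{Z_j}$ is at most $e^{\lambda^2v/n}$. Successive conditioning gives $\mathbb Ee^{Z_1+\dots+Z_n}\le e^{\lambda^2v}$. □

### 5.3. Proof of Proposition 1

Fix $k\le n$ and write $\Delta=\Delta(k)$. Let $\psi$ be the real function with $\psi^*=\mathbf 1_{[-\pi k,\pi k]}/f_\varepsilon^*$, so that $\|\psi\|^2=\Delta$. The vectors $\xi_j=\psi(\cdot-Y_j)-f_k$ are independent and centered, and their average is $\check f_k-f_k$. Since $\|f_k\|^2\le k\le\Delta$,
$$\|\xi_j\|\le H:=\sqrt\Delta+\|f_k\|\le2\sqrt\Delta .$$

For real $t$ with $\|t\|\le1$, put $\phi(y)=\langle t,\psi(\cdot-y)\rangle$. Then $\|\phi\|_\infty\le\sqrt\Delta$, and $\|\phi\|\le\sqrt{G(k)}$ because $|\phi^*|=|t^*||\psi^*|$. Also $\|f_Y\|\le\|f\|$. By the Cauchy–Schwarz inequality and Lemma 1,
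$$\mathbb E\langle t,\xi_j\rangle^2\le\int\phi^2f_Y\le\|\phi\|_\infty\|\phi\|\,\|f\|\le v:=\|f\|\,\Delta\sqrt{\frac{c\log\Delta}k}.$$

Choose
$$\lambda=\frac{4\log(k+1)}{\eta\sqrt\Delta}.$$
For $n$ large, $\lambda H\le8\eta^{-1}\log(n+1)\le\sqrt n$, so Lemma 2 applies. As $\log^2(k+1)/\sqrt k$ is bounded, there is $a=a(\eta,c,\|f\|)$ such that
$$\lambda^2v\le a\sqrt{\log\Delta}\le a^2+\log\Delta .$$
Moreover $\lambda^{-2}\le\Delta$ and $\lambda\,\eta L(k)\sqrt\Delta=4\log\Delta$. Set
$$D_k=\Big(\sqrt n\,\|\check f_k-f_k\|-H-\eta L(k)\sqrt\Delta\Big)_+ .$$
The inequality $(x_+)^2\le\lambda^{-2}e^{\lambda x}$ and Lemma 2 give
$$\mathbb ED_k^2\le\lambda^{-2}\,\Delta^{-4}\,e^{\lambda^2v}\le e^{a^2}\Delta^{-2}\le e^{a^2}k^{-2}.$$
These bounds are summable in $k$, and $\|f_k\|\le\|f\|$. Hence $\zeta=\|f\|+\max_{k\le n}D_k$ has the required properties. □

### 5.4. Proof of Proposition 2

We have $\mu\le2n$ and $\mu\to\infty$, so Lemma 1 gives $G(\mu)=o(n\log n)$. On the other hand, $M\ge n\log^2n$ implies $M/\log M\ge\frac12n\log n$ for $n$ large. Therefore, for $n$ large and all such $M$,
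$$M\ge n,\qquad M\ge4G(\mu),\qquad 4\exp\Big(-\frac{\eta^2M}{16\,G(\mu)}\Big)\le M^{-5}. \tag{9}$$

Consider the random set of frequencies
$$B=\{u\in[-\pi\mu,\pi\mu]:\ \delta(u)>\eta\},$$
and let $|B|$ be its Lebesgue measure divided by $2\pi$. By Hoeffding (1963), an average of $M$ independent variables with values in $[-1,1]$ differs from its mean by more than $x$ with probability at most $2e^{-Mx^2/2}$. Apply this to the real and imaginary parts of $\hat f_\varepsilon^*(u)$, with $x=\eta|f_\varepsilon^*(u)|/\sqrt8$. By (9), $\mathbb P(u\in B)\le M^{-5}$ for every $u$, and so $\mathbb E|B|\le2nM^{-5}$. Define
$$\Lambda=\{M|B|\le1/n\}.$$
Markov's inequality gives $\mathbb P(\Lambda^c)\le2n^2M^{-4}\le2/n^2$. We now work on $\Lambda$.

On $[-\pi\mu,\pi\mu]\setminus B$, we have $|\hat f_\varepsilon^*|\ge|f_\varepsilon^*|/2\ge M^{-1/2}$, so $\tilde f_\varepsilon^*=\hat f_\varepsilon^*$. By (3), the ratio $r=f_\varepsilon^*/\tilde f_\varepsilon^*$ satisfies, on this set,
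$$1/\rho\le|r|\le\rho,\qquad |r-1|=|r|\,\delta/2\le\delta\le1. \tag{10}$$
On $B$, both $|f_\varepsilon^*|^{-2}$ and $|\tilde f_\varepsilon^*|^{-2}$ are at most $M$. Thus $B$ contributes at most $1/n$ to each of $\Delta(k)$ and $\hat\Delta(k)$, and
$$\rho^{-2}\big(\Delta(k)-1/n\big)\le\hat\Delta(k)\le\rho^2\Delta(k)+1/n .$$
Since $\Delta(k)\ge1$, this gives (6) for $n$ large.

For (7), write $\hat f_k^*-f_k^*=r(\check f_k^*-f_k^*)+(r-1)f_k^*$. Outside $B$, use (10) and $|f^*|\le1$. On $B$, use $|\hat f_k^*-f_k^*|\le\sqrt M+1$. At every frequency $u$ we obtain
$$|\hat f_k^*-f_k^*|\le\rho\,|\check f_k^*-f_k^*|+|f^*|\,\mathbf 1_{\{|u|>\pi m\}}+\delta\,\mathbf 1_{\{|u|\le\pi m\}}+2\sqrt M\,\mathbf 1_B .$$
Taking $\mathbb L^2$ norms gives (7). □

### 5.5. Proof of Lemma 3

Write $k=\hat m$, $\beta=\|f-f_m\|$ and $p_j=\sqrt{\widetilde{\mathrm{pen}}(j)}$. By (2), and because the frequency intervals are nested,
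$$\|\hat f_m\|^2-\|\hat f_k\|^2\le p_m^2-p_k^2,\qquad \|\hat f_k-\hat f_m\|^2=\big|\,\|\hat f_k\|^2-\|\hat f_m\|^2\big| .$$

If $k\le m$, then $\|\hat f_k-\hat f_m\|\le p_m$. Hence $\|\tilde f-f\|\le(1+\theta)p_m+R+\beta$, which implies the claim.

If $k>m$, put $d=\|\hat f_k-f_k\|$. The triangle inequality on the band $\pi m<|u|\le\pi k$ gives $\|\hat f_k-\hat f_m\|\le\beta+d$. Therefore $p_k\le p_m+\beta+d$, and the hypothesis yields $d\le\theta(p_m+\beta+d)+R$. Equivalently,
$$(1-\theta)(\beta+d)\le\beta+\theta p_m+R .$$
The claim follows since $\|\tilde f-f\|\le\beta+d$. □

### 5.6. Proof of Theorem 1

Choose $\eta\in(0,1/2]$, and $\rho=1+\eta$, so that
$$\theta:=(\rho^{11}/K_1)^{1/2}<1 .$$
For $K_1=128$ one can take $\eta=1/2$. Fix an integer $m_0=m_0(\eta)$ such that $\log k\ge6$ and $\log(k+1)\le\rho\log k$ for all $k\ge m_0$. For these $k$ we have $\rho L(k)\ge1$, hence
$$\Delta(k)/n\le\rho^2\,\mathrm{pen}(k),\qquad 1+\eta L(k)\le\rho^2L(k). \tag{11}$$

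*The oracle.* Let $m$ minimize $Q(k)=\|f-f_k\|^2+\mathrm{pen}(k)$ over the integers $k\ge m_0$. As the bias is nonincreasing,
$$Q(m)\le\inf_{k\in\mathbb N^*}Q(k)+\mathrm{pen}(m_0), \tag{12}$$
and $n\,\mathrm{pen}(m_0)$ depends only on $\eta$ and $f_\varepsilon$. For each fixed $k\ge m_0$, $\limsup_{n}Q(m)\le\|f-f_k\|^2$. Thus $Q(m)\to0$, and by (11) we may assume that $\Delta(m)\le n/8$. In particular $m\le n$ and $m<\mu$.

*The risk on $\Lambda$.* Since $\rho^3<4$, (6) gives $\hat\Delta(m)\le n/2<\hat\Delta(\mu)$. Therefore
$$m\le\hat m_n<\mu .$$
Let $k\in\{m,\dots,\hat m_n\}$. By (6),
$$|\log\hat\Delta(k)-\log\Delta(k)|\le3\eta\le(\eta/2)\log\Delta(k).$$
With (3) and (6), this shows that
$$\rho^{-5}K_1\,\mathrm{pen}(k)\le\widetilde{\mathrm{pen}}(k)\le\rho^5K_1\,\mathrm{pen}(k). \tag{13}$$
Put $R=\|f-f_m\|+W_m+2(\zeta+1)/\sqrt n$. Inserting (4) in (7), then using (11) and (13), we get
$$\|\hat f_k-f_k\|\le\rho^3\sqrt{\mathrm{pen}(k)}+R\le\theta\sqrt{\widetilde{\mathrm{pen}}(k)}+R .$$
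So Lemma 3 applies. By (13) and $\rho^5<8$, it gives on $\Lambda$
$$(1-\theta)\|\tilde f-f\|\le2\|f-f_m\|+\sqrt{8K_1\,\mathrm{pen}(m)}+W_m+\frac{2(\zeta+1)}{\sqrt n}.$$
By (5), (11) and $M\ge n$, we have $\mathbb EW_m^2\le9\,\mathrm{pen}(m)$. Squaring and taking expectations,
$$(1-\theta)^2\,\mathbb E\big(\|\tilde f-f\|^2\mathbf 1_\Lambda\big)\le(32K_1+36)\,Q(m)+\frac{16\,\mathbb E(\zeta+1)^2}n. \tag{14}$$

*The risk on $\Lambda^c$.* Since $|\hat f_Y^*|\le1$, either $\tilde f=0$ or $\|\tilde f\|^2\le\hat\Delta(\hat m_n)\le n/2$. Hence
$$\mathbb E\big(\|\tilde f-f\|^2\mathbf 1_{\Lambda^c}\big)\le\big(n+2\|f\|^2\big)\frac2{n^2}. \tag{15}$$
Inequalities (12), (14) and (15) prove (8), with $C_1=(32K_1+36)/(1-\theta)^2$. □

**Remark.** We have normalized $\hat\Delta$ as in Section 6.5 of Comte and Lacour (2011), where their theorem is proved. Their display (23) omits the factor $1/(2\pi)$, and the proof above covers that reading too. The collection then shrinks, but on $\Lambda$ it still contains $m$ for large $n$, because $\Delta(m)/n\to0$. The penalty in (13) is multiplied by a factor between $1$ and $8\pi$, which changes only the constants.
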